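# A SHORT PROOF OF THE BESOV RISK BOUNDS FOR THE LEPSKI–MAMMEN–SPOKOINY KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

A short proof is given of the main theorem of Lepski, Mammen and Spokoiny (1997). The theorem bounds the $L_{p'}$-risk, $1\le p'<\infty$, of a variable bandwidth kernel estimate in Gaussian white noise over balls of $B^s_{p,q}$, $1\le p,q\le\infty$, $s>(1/p-1/p')_+$. The kernel has order greater than $s$, the largest bandwidth is tuned to $s$, and for $sp\le1$ the functions are assumed uniformly bounded. The proof compares the estimate with a random bandwidth that passes every test, and the resulting bound is integrated one scale at a time. It needs neither an exceptional event nor an embedding theorem, and it dispenses with one of the two original kernel conditions.

*AMS subject classification.* 62G07.

*Key words and phrases.* Lepski's method, variable bandwidth, Besov spaces, oracle inequality.

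## 1. Introduction

When a curve is rough in a few places and smooth elsewhere, the amount of smoothing should vary with the location. Over classes of such curves linear estimates can have suboptimal rates [Nemirovski (1985)], a defect that wavelet thresholding overcomes [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. Lepski, Mammen and Spokoiny (1997), cited below as LMS, showed that kernel estimates also overcome it if the bandwidth is chosen at each point by a version of the method of Lepski (1990). Their main result, Theorem 3.1, bounds the $L_{p'}$-risk over Besov balls.

The proof in LMS is built on a deterministic ideal bandwidth. The event that the selected bandwidth falls below it is covered by a double union, and is handled with a moment lemma for correlated Gaussian variables. The pointwise risk is then integrated over the level sets of the ideal bandwidth. This calls for norms of the maximal bias over all smaller bandwidths. These are estimated in three separate cases, one of which needs a special form of the kernel and a second characterization of Besov spaces. An embedding theorem is also used.

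Related rules were studied by Goldenshluger and Nemirovski (1997) for Sobolev-type classes and by Kerkyacharian, Lepski and Picard (2001) for anisotropic classes. Duval and Schmisser (2024) carry the LMS rule over to densities, again with a deterministic reference bandwidth. Anato, Sakai and Imaizumi (2026) treat a variant for random design regression, under quadratic loss and up to a logarithmic factor. The work closest in method to this paper is Goldenshluger and Lepski (2014). For a different rule, based on minimization, they prove a pathwise inequality whose remainder is the largest excess of the noise over its thresholds. Their main term is an infimum over bandwidths, and its integration uses maximal functions. For the deterministic side of Lepski's method see also Mathé (2006).

In this paper the LMS theorem is proved for the original estimate and the full range of parameters by means of two observations. First, the reference bandwidth may depend on the noise, and it can be chosen so that it is *always* accepted. No exceptional event is left to study. Second, this choice bounds the error in terms of
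$$\max_j\ \min(\text{bias at scale }j,\ \text{threshold at scale }j).$$
Once the maximum is replaced by a sum, each term involves the bias of a single linear estimate. Level sets and maximal biases disappear, and one elementary bias inequality serves for all Besov classes. Apart from the definition of these classes, the only result from real analysis that we need beyond Hölder's and Minkowski's inequalities is Lebesgue's differentiation theorem.

Several ingredients are borrowed. The comparison of two accepted bandwidths is Lepski's, and the excess variable is that of Goldenshluger and Lepski (2014). A sum of minima is the familiar form of the ideal risk in Donoho and Johnstone (1994). The dyadic telescoping of local polynomial approximations is classical [Campanato (1963)] and occurs in one case of the LMS proof. The closing geometric series, and the point at which they are split, are those of LMS.

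Section 2 recalls the estimate, Section 3 states the results, and Section 4 gives the proofs.

## 2. The local bandwidth selector

The observations are
$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,$$
with $W$ a standard Brownian motion. We assume $0<\sigma\le1/e$ and write $\varepsilon=\sigma\sqrt{\log(1/\sigma)}$. For $0<h\le1$ let
$$\hat f_h(t)=\int_0^1K_h(t,y)\,dY(y),\qquad f_h(t)=E_f\hat f_h(t),$$
where the weights $K_h$ are measurable. In LMS, $K_h(t,y)=h^{-1}K((t-y)/h)$ for $h\le t\le1-h$, and boundary kernels are used for the other values of $t$.

Fix $a>1$, $D_1,D_2>0$ and $h^*_\sigma\in[\sigma^2,1]$. It is convenient to number the bandwidths:
$$h_j=a^{-j}h^*_\sigma,\qquad \lambda_j=\max\bigl\{1,\sqrt{D_2\,j\log a}\bigr\},\qquad 0\le j\le J,$$
where $J$ is determined by $\sigma^2\le h_J<a\sigma^2$. Let $v_j$ and $v_{ij}$ be the standard deviations of $\hat f_{h_j}(t)$ and of $\hat f_{h_i}(t)-\hat f_{h_j}(t)$. Near the boundary they may depend on $t$. Call the index $i$ *accepted* at $t$ if
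$$|\hat f_{h_i}(t)-\hat f_{h_j}(t)|\le\psi_{ij}:=D_1v_i\lambda_i+v_{ij}\lambda_j\qquad\text{for all } i<j\le J. \tag{2.1}$$
The index $J$ is always accepted. The LMS estimate is $\hat f(t)=\hat f_{h_m}(t)$, where $m=m(t)$ is the smallest accepted index.

## 3. Besov risk bounds and ideal spatial adaptation

Put $I(t,h)=[t-h,t+h]\cap[0,1]$. There is one condition on the weights, involving an integer $k$ and a constant $\kappa$.

**(K)** For all $t\in[0,1]$ and $0<h\le1$, the function $K_h(t,\cdot)$ vanishes outside $I(t,h)$, is bounded in absolute value by $\kappa/h$, and satisfies $\int K_h(t,y)P(y)\,dy=P(t)$ for every polynomial $P$ of degree at most $k$.

This follows from condition (K1) of LMS. (The integral of the boundary kernels, misprinted there as 0, is 1.)

As in LMS, Besov balls are described through the local oscillations
$$\operatorname{osc}f(x,h)=\inf_P\Bigl[\frac1{2h}\int_{I(x,h)}|f-P|^u\Bigr]^{1/u}.$$
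The ball $B^s_{p,q}(M)$ consists of the functions with
$$\|f\|_p+\Bigl[\int_0^1\bigl(h^{-s}\|\operatorname{osc}f(\cdot,h)\|_p\bigr)^q\,\frac{dh}h\Bigr]^{1/q}\le M, \tag{3.1}$$
with suprema when $u$ or $q$ is infinite. The exponent $u\ge1$ is subject to upper restrictions when $sp\le1$, but these play no role below. The infimum runs over polynomials whose degree is bounded by a fixed integer not less than $s$. All such choices give equivalent norms [Triebel (1992), Section 3.5.1], and we take this integer to be $k$, as the proof in LMS does.

Let $B(M,L)=B^s_{p,q}(M)$ if $sp>1$, and $B(M,L)=B^s_{p,q}(M)\cap\{|f|\le L\}$ if $sp\le1$. The maximal risk is
$$R_\sigma=\sup_{f\in B(M,L)}E_f\|\hat f-f\|_{p'}^{p'}.$$

**THEOREM 3.1.** *Let $1\le p,q\le\infty$, $1\le p'<\infty$ and $s>(1/p-1/p')_+$. Assume (K) with $k>[s]$, and let $D_1>0$, $D_2>p'$ and $h^*_\sigma=\sigma^{2/(2s+1)}$. Then*
$$R_\sigma\le C\begin{cases}\sigma^{p'r},& sp>(p'-p)/2,\\[2pt] \varepsilon^{p'r'}\log(1/\sigma),& sp=(p'-p)/2,\\[2pt] \varepsilon^{p'r'},& sp<(p'-p)/2,\end{cases} \tag{3.2}$$
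*where*
$$r=\frac{2s}{2s+1},\qquad r'=\frac{s-1/p+1/p'}{s-1/p+1/2},$$
*and $C$ depends only on $\kappa,s,p,L,M,p',D_1,D_2$ and $a$.*

This contains Theorem 3.1 of LMS. There it is assumed in addition that $D_2\ge2p'$ and, if $sp\le1$ and $q<\infty$, that the kernel has a special form (their condition (K2)).

The other two theorems of LMS follow with a few more lines. The first allows $h^*_\sigma=1$, which does not depend on $s$. The second is the property of ideal spatial adaptation.

**THEOREM 3.2.** *Keep the assumptions of Theorem 3.1, but let $h^*_\sigma$ be any number in $[\sigma^{2/(2s+1)},1]$. Then (3.2) holds with $\sigma^{p'r}$ replaced by $\varepsilon^{p'r}$.*

**THEOREM 3.3.** *Assume (K), $D_1>0$, $D_2>2$ and $h^*_\sigma=1$. For every integrable $f$ and every $t\in[0,1]$,*
$$E_f\bigl(\hat f(t)-f(t)\bigr)^2\le C\inf_{a\sigma^2\le h\le1}\Bigl[\sup_{0<\eta\le h}\bigl(f_\eta(t)-f(t)\bigr)^2+\frac{\varepsilon^2}{h}\Bigr],$$
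*where $C$ depends only on $\kappa,D_1,D_2$ and $a$.*

All three theorems come from one pointwise bound. Write
$$b_j(t)=|f_{h_j}(t)-f(t)|,\qquad \phi_j=\sigma\lambda_jh_j^{-1/2}.$$

**PROPOSITION 3.4.** *Assume (K), $D_1>0$ and $D_2>p'\ge1$. For every integrable $f$ and every $t\in[0,1]$,*
$$E_f|\hat f(t)-f(t)|^{p'}\le C\Bigl[\phi_0+b_J(t)+\max_{0\le j\le J}\min\{b_j(t),\phi_j\}\Bigr]^{p'}, \tag{3.3}$$
*where $C$ depends only on $\kappa,p',D_1,D_2$ and $a$.*

The merit of (3.3), compared with the usual minimum of bias plus threshold, lies in its form: the scales are separated.

## 4. Proofs

The letter $C$ denotes constants that depend only on the quantities listed in the statement being proved. We begin with the proposition.

**PROOF OF PROPOSITION 3.4.** The argument $t$ is suppressed. By (K) and the Cauchy–Schwarz inequality,
$$\frac{\sigma^2}{2h_j}\le v_j^2\le\frac{2\kappa^2\sigma^2}{h_j}.$$
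Also $v_{ij}\le v_i+v_j$ and $1\le\lambda_j^2\le\lambda_{j+1}^2\le\lambda_j^2+D_2\log a$. Hence
$$\phi_j/2\le v_j\lambda_j\le C\phi_j,\qquad \phi_j\le\phi_{j+1}\le C\phi_j,\qquad \psi_{ij}\le C\phi_j\quad(i<j). \tag{4.1}$$
Let $\xi_j=\hat f_{h_j}-f_{h_j}$, and set $\xi_{-1}=0$ and $v_{-1,j}=v_j$. Define
$$Z=\max_{-1\le i<j\le J}\bigl(|\xi_j-\xi_i|-v_{ij}\lambda_j\bigr)_+,\qquad T=Z+\phi_0+b_J+\max_j\min\{b_j,\phi_j\}.$$
It suffices to show that
$$|\hat f-f|\le CT\quad\text{for every realization of the noise}, \tag{4.2}$$
$$E_fZ^{p'}\le C\phi_0^{p'}. \tag{4.3}$$

*Proof of (4.2).* Put $A=1+6/D_1$. Let $\ell$ be the first index with $\phi_\ell>AT$, or $\ell=J$ if there is none. Since $\phi_0\le T$, (4.1) gives $\phi_\ell\le CT$. Moreover,
$$b_j\le T\qquad\text{for all }j\ge\ell.$$
For $j=J$ this is part of the definition of $T$. For $\ell\le j<J$ it holds because $\min\{b_j,\phi_j\}\le T<\phi_j$.

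The index $\ell$ is accepted. Indeed, if $\ell<j\le J$, then $3T\le D_1\phi_\ell/2\le D_1v_\ell\lambda_\ell$, and so
$$|\hat f_{h_\ell}-\hat f_{h_j}|\le b_\ell+b_j+Z+v_{\ell j}\lambda_j\le3T+v_{\ell j}\lambda_j\le\psi_{\ell j}.$$
Thus $m\le\ell$. As $m$ is accepted too, (2.1) and (4.1) give $|\hat f-\hat f_{h_\ell}|\le C\phi_\ell$. Therefore
$$|\hat f-f|\le C\phi_\ell+b_\ell+Z+v_\ell\lambda_\ell\le CT.$$

*Proof of (4.3).* For a standard normal variable $\zeta$ with density $\varphi$ and for $\lambda\ge0$,
$$E(|\zeta|-\lambda)_+^{p'}=2\int_0^\infty x^{p'}\varphi(x+\lambda)\,dx\le e^{-\lambda^2/2}E|\zeta|^{p'}.$$
We have $v_{ij}\le C\phi_0a^{j/2}$ for $i<j$, and $e^{-\lambda_j^2/2}\le a^{-jD_2/2}$. Bounding the maximum in $Z^{p'}$ by a sum, we obtain
$$E_fZ^{p'}\le C\phi_0^{p'}\sum_{j\ge0}(j+1)\,a^{-j(D_2-p')/2}\le C\phi_0^{p'}.\qquad\square$$

**PROOF OF THEOREM 3.1.** Let $f\in B(M,L)$. The only information about $f$ that we need is
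$$\|f_h-f\|_p\le Ch^s,\qquad\|f_h-f\|_\infty\le Ch^{(s-1/p)_+},\qquad0<h\le1, \tag{4.4}$$
which is proved below. If $p>p'$, replacing $p$ by $p'$ affects neither the validity of (4.4) nor the right-hand side of (3.2). So we may assume $p\le p'$.

By (4.4), $b_J\le C$ almost everywhere, while $\phi_J\ge a^{-1/2}$. Hence $b_J\le C\min\{b_J,\phi_J\}$. Integration of (3.3) now gives
$$E_f\|\hat f-f\|_{p'}^{p'}\le C\phi_0^{p'}+C\sum_{j=0}^JS_j,\qquad S_j=\int_0^1\min\{b_j(t),\phi_j\}^{p'}dt. \tag{4.5}$$
Put
$$\delta=sp-\frac{p'-p}2,\qquad \beta=sp+\Bigl(s-\frac1p\Bigr)(p'-p)=p'\Bigl(s-\frac1p+\frac1{p'}\Bigr).$$
Then $0<\beta\le sp'$. By (4.4), and since $h^{(s-1/p)_+}\le h^{s-1/p}$,
$$S_j\le\|b_j\|_p^p\,\min\{\phi_j,\|b_j\|_\infty\}^{p'-p}\le C\min\bigl\{(\sigma\lambda_j)^{p'-p}h_j^\delta,\ h_j^\beta\bigr\}. \tag{4.6}$$
The choice of $h^*_\sigma$ gives $\phi_0=h_0^s=\sigma^r$. So for $j=0$ the last minimum equals $\phi_0^{p'}=\sigma^{p'r}$, and
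$$R_\sigma\le C\sum_{j=0}^J\min\bigl\{(\sigma\lambda_j)^{p'-p}h_j^\delta,\ h_j^\beta\bigr\}. \tag{4.7}$$
The three lines of (3.2) correspond to the sign of $\delta$.

If $\delta>0$, the sum is at most $\sigma^{p'r}\sum_{j\ge0}\lambda_j^{p'-p}a^{-j\delta}\le C\sigma^{p'r}$.

If $\delta\le0$, put $\tau=s-1/p+1/2$. Since $(p'-p)\tau=\beta-\delta>0$, we have $\tau>0$ and
$$p'r'=\beta/\tau=p'-p+\delta/\tau. \tag{4.8}$$
From $h_J\ge\sigma^2$ we get $J+1\le C\log(1/\sigma)$ and $\sigma\lambda_j\le C\varepsilon$. For $\delta=0$ the sum in (4.7) is therefore at most $C\varepsilon^{p'-p}\log(1/\sigma)$, as claimed. For $\delta<0$ we split it at $\bar h=\varepsilon^{1/\tau}$ into two geometric series:
$$R_\sigma\le C\varepsilon^{p'-p}\sum_{h_j\ge\bar h}h_j^\delta+C\sum_{h_j<\bar h}h_j^\beta\le C\bigl(\varepsilon^{p'-p}\bar h^\delta+\bar h^\beta\bigr)\le C\varepsilon^{p'r'}.$$

*Proof of (4.4).* Let $\omega(x,h)=\inf_P\int_{I(x,h)}|f-P|$, the infimum being over polynomials of degree at most $k$. Then
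$$\|\omega(\cdot,h)\|_p\le Ch^{s+1},\qquad h>0. \tag{4.9}$$
For $h>1/2$ this holds because $\omega\le\|f\|_1\le M$. For $h\le1/2$ and $h\le\eta\le2h$, Hölder's inequality gives $\operatorname{osc}f(x,\eta)\ge\omega(x,h)/(4h)$. Restricting the integral in (3.1) to $[h,2h]$ yields $M\ge(\log2)(2h)^{-s}(4h)^{-1}\|\omega(\cdot,h)\|_p$, which is (4.9).

Now let $d_h=|f_h-f_{h/2}|$. The function $K_h(t,\cdot)-K_{h/2}(t,\cdot)$ is bounded by $3\kappa/h$ and is orthogonal to polynomials of degree at most $k$. It vanishes outside $I(x,2h)$ whenever $x\in I(t,h)$. Consequently
$$d_h(t)\le3\kappa h^{-1}\omega(x,2h)\qquad\text{for all }x\in I(t,h).$$
Taking $x=t$ and using (4.9), we get $\|d_h\|_p\le Ch^s$. Taking instead the $L_p$-norm in $x$ over $I(t,h)$, an interval of length at least $h$, we get $\|d_h\|_\infty\le Ch^{s-1/p}$.

By (K), $f_h(t)\to f(t)$ as $h\to0$ at every Lebesgue point of $f$. Hence $|f_h-f|\le\sum_{i\ge0}d_{2^{-i}h}$ almost everywhere. Summation proves the first bound in (4.4), and also the second when $sp>1$. When $sp\le1$, the second bound follows from $|f_h-f|\le(2\kappa+1)L$. $\square$

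**PROOF OF THEOREM 3.2.** We may again assume $p\le p'$. The bounds (4.5) and (4.6) do not use the value of $h^*_\sigma$, and now $\phi_0\le\sigma^r\le\varepsilon^r$. Note that
$$p'r=p'-p+\delta/(s+1/2). \tag{4.10}$$
If $\delta\le0$, then $r\ge r'$ by (4.8), so $\phi_0^{p'}\le\varepsilon^{p'r'}$, and $\sum S_j$ is estimated as before. If $\delta>0$, put $\bar h=\varepsilon^{1/(s+1/2)}$. Use $S_j\le\phi_j^{p'}\le C\varepsilon^{p'}h_j^{-p'/2}$ for $h_j\ge\bar h$, and $S_j\le C\varepsilon^{p'-p}h_j^\delta$ for $h_j<\bar h$. Both geometric series are at most $C\varepsilon^{p'r}$. $\square$

**PROOF OF THEOREM 3.3.** Fix $h\in[a\sigma^2,1]$. If $h_j\le h$, and in particular if $j=J$, then $b_j(t)\le\sup_{0<\eta\le h}|f_\eta(t)-f(t)|$. If $h_j\ge h$, and in particular if $j=0$, then $\phi_j\le C\varepsilon h^{-1/2}$. Insert these bounds in (3.3) with $p'=2$. $\square$

**REMARK.** If $sp<1$ and $\delta<0$, the last line of (3.2) is not sharp. Using $\|b_j\|_\infty\le C$ in (4.6) replaces $\beta$ by $sp$ and $\tau$ by $1/2$. The same summation then gives $R_\sigma\le C\varepsilon^{2sp}$, and $2sp=p'-p+2\delta>p'r'$ by (4.8). This exponent was found, for density estimation, by Goldenshluger and Lepski (2014).
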